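# Petri Net Reachability Graphs: Planarity and Embeddability in a Given Surface Are Decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the reachability graph of a Petri net, which is usually infinite, can be drawn without crossings. We prove that this is decidable for arbitrary nets. More generally, given a net and a closed surface, one can decide whether every finite subgraph of the reachability graph embeds in that surface. The main step shows that a planar reachability graph has a certificate of planarity in Presburger arithmetic. In contrast, planarity is undecidable for the subgraph formed by a given subset of the transitions, even for nets with two unbounded places.

## 1. Introduction

*Decision problems for reachability graphs.* Darondeau, Demri, Meyer and Morvan [5] studied the reachability graph of a Petri net as a bare graph, with no labels on edges and no access to token counts. They showed that its first-order properties are undecidable, even when the orientation of edges is ignored. They also showed that one can decide whether it contains a given finite subgraph.

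*Our motivations.* We consider one of the oldest questions about a bare graph: is it planar? Planarity forbids infinitely many subgraphs, so the subgraph test of [5] only semi-decides its failure.

Positive results exist for more homogeneous infinite graphs. Context-free graphs have decidable monadic second-order theories [17], which settles planarity for nets with one unbounded place. Iwano and Steiglitz [10] test whether a doubly periodic graph has a plane drawing without vertex accumulation points. Georgakopoulos and Hamann [8] enumerate the planar Cayley graphs. We know of no earlier treatment of general Petri nets.

Reachability graphs lie outside these classes. Two independent producers of tokens generate a quarter grid, which is planar and has an undecidable monadic theory. Next, let a net fill either a place $a$ or a place $c$, and then enter a common phase with transitions $a\to b$ and $c\to 2b$. Its graph has two rays, and a long path joins vertex $2n$ of the first to vertex $n$ of the second. Planarity thus depends on connections of unbounded length between parts of different scales. Semilinearity does not settle the matter by itself either, since planarity of Presburger-definable graphs of bounded degree is undecidable (Proposition 5.5).

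*Our contributions.* We prove the following.

- Planarity of the reachability graph is decidable for all Petri nets (Theorem 5.1).
- So is embeddability in a closed surface given as part of the input, where a graph embeds if all its finite subgraphs do (Theorem 5.3).
- The minimal initial markings that make the reachability graph non-planar can be computed (Corollary 5.4).
- If the reachability graph excludes some finite minor, its first-order theory with the reachability relation is decidable (Corollary 3.3).
- Planarity becomes undecidable when only the edges of selected transitions are kept (Proposition 5.5).

We obtain no complexity bound. The algorithm searches in parallel for a counterexample and for a Presburger certificate, a scheme that Leroux used for reachability [12]. A flatness theorem of Fu, Yang and Zheng [7] lets us build a definable spanning tree. We then use the classical theory of bridges and 3-connected components [1, 16, 18].

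The main new step defines the embeddings of these components in Presburger arithmetic (Propositions 4.5 and 4.6). Embeddings of 3-connected planar graphs are known to be definable in monadic second-order logic [4] and in fixed-point logic [9]. Those logics can express transitive closures, which Presburger arithmetic in general cannot.

*Structure of the paper.* Section 2 collects the tools. Section 3 constructs the spanning tree. Section 4 decides planarity for graphs with such a tree. Section 5 returns to nets and treats other surfaces.

## 2. Preliminaries

### 2.1. Petri nets

A *Petri net* $N=(P,T,F,M_0)$ has $d$ places, and its markings are vectors in $\mathbb N^d$. A transition $t$ can fire at $M\ge F(\cdot,t)$, and firing adds its *effect* $F(t,\cdot)-F(\cdot,t)$. The graph $G(N)$ has the set $\mathrm{Reach}(N)$ of reachable markings as vertices. Two distinct markings are adjacent if one firing leads from one to the other. This graph is connected and has degree at most $2|T|$. Orientations, loops and parallel edges do not affect embeddability, so all our graphs are simple and undirected unless stated otherwise.

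The *coverability graph* [11] is a computable finite directed graph. Its nodes are vectors over $\mathbb N\cup\{\omega\}$, and its arcs are labelled by transitions. It has three properties.

1. Every firing sequence from $M_0$ labels a path from the initial node.
2. An arc fires its transition and may then change some finite entries to $\omega$.
3. For every node $q$ and every $n$, some reachable marking agrees with the finite entries of $q$ and is at least $n$ on the other places.

The *rank* of $N$ is the largest dimension of the space spanned by the effects of the closed walks at a node. This space is also spanned by the effects of the simple cycles in the strongly connected component of the node. Hence the rank is computable.

We use the following extension of the flatness theorem of Leroux and Sutre [13].

**Theorem 2.1** ([7, Theorem 3.4]). *Suppose the effects of the cycles of a vector addition system with states (VASS) span a space of dimension at most two. Then there are finitely many languages of paths of the form $u_0v_1^*u_1\cdots v_k^*u_k$ such that, whenever one configuration is reachable from another, it is reachable along a path in one of these languages.*

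### 2.2. Definable families

*Definable* means definable in Presburger arithmetic $(\mathbb Z,+,<)$, whose theory is decidable. A *definable family* is given by fixed formulae with integer parameters. When we discuss a family, "definable" means by one formula for all its members, and "bounded" means by a constant independent of the parameters. We freely add finitely many parameters.

A finite set of integers has *complexity at most $k$* if it is a union of at most $k$ arithmetic progressions, each of difference at most $k$. The following facts are standard consequences of quantifier elimination and of the piecewise linearity of definable functions, see [3].

**(P1)** The members of a definable family of finite subsets of $\mathbb Z$ have bounded complexity. Conversely, the sets of complexity at most $k$ form a definable family. We may therefore quantify over such sets and use them as parameters.

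**(P2)** The cardinality of a member of such a family is definable. Indeed, the member is a disjoint union of boundedly many progressions with one fixed difference.

**(P3)** For a definable family of functions $f:A\to\mathbb Z$ with $A\subset\mathbb Z$ finite, there are constants $m$ and $\Lambda$ with the following property. Each $A$ splits into boundedly many progressions of difference $m$, and on each of them $f(\alpha+m)-f(\alpha)$ is a constant $\lambda$ with $|\lambda|\le\Lambda$. By refining the progressions, we may assume that a prescribed positive integer divides $m$ and every $\lambda$.

The only transitive closures that we take in general form are the following.

**Lemma 2.2.** *Consider a definable family of finite directed graphs on sets of integers, in which $|i-j|$ is bounded over all arcs $(i,j)$. Then reachability in these graphs is definable.*

*Proof.* Fix a source $s$. Encode the graph as a word indexed by the interval spanned by its vertices. The letter at $i$ records whether $i$ is a vertex, whether $i=s$, and the offsets of the arcs leaving $i$. The alphabet is finite. By (P1), the word has the form $u_1^{n_1}\cdots u_r^{n_r}$ with $r$ and all $|u_j|$ bounded.

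Reachability of position $i$ from $s$ is a monadic second-order property of the word. By Büchi's theorem [2], it depends only on the letter at $i$ and on the images of the prefix and suffix in a fixed finite monoid. Inside a factor $u_j^{n_j}$, these data have a bounded period, except within bounded distance of the ends. So the set reachable from $s$ has complexity at most some constant $k$.

A vertex is therefore reachable from $s$ iff it belongs to every set of complexity at most $k$ that contains $s$ and is closed under arcs. ∎

### 2.3. Graphs and surfaces

A graph *embeds* in a connected closed surface if all its finite subgraphs do. It is *planar* if it embeds in the sphere. For countable graphs, this is equivalent to having a drawing of the whole graph in the plane [6]. The facts below are classical, see [1, 16].

A *rotation system* gives a cyclic order of the edges at each vertex. It is *planar* if it comes from a plane drawing. Let $\mathcal T$ be a spanning tree of a finite graph with a rotation system. Contracting $\mathcal T$ to one vertex puts the ends of the non-tree edges in a cyclic order.

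**(G1)** The rotation system is planar iff no two non-tree edges have alternating ends in this order.

A *bridge* of a cycle $C$ is either a chord of $C$, or a component of the graph minus $C$ together with its edges to $C$. Its *attachments* are its vertices on $C$. Two distinct bridges *overlap* in either of two cases:

- they are *skew*, meaning that two attachments of one alternate on $C$ with two attachments of the other, all four being distinct;
- they have the same set of exactly three attachments.

In a finite planar graph, an assignment of the bridges to the two sides of $C$ comes from a drawing iff it separates all overlapping pairs. By Whitney's theorem, a finite 3-connected planar graph has just two planar rotation systems, which are mirror images. It thus admits at most two such assignments, and we obtain:

**(G2)** In a finite 3-connected planar graph, the overlap relation connects all bridges of a cycle.

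## 3. Structure of Reachability Graphs That Exclude a Minor

### 3.1. Rank and minors

**Lemma 3.1.** *If $N$ has rank at least three, then every finite graph is a minor of $G(N)$.*

*Proof.* Let $u_1,u_2,u_3$ label closed walks at a node $q$, with linearly independent effects $e_1,e_2,e_3$. Let $\rho$ bound the norms of the effects of their prefixes. Choose $L$ such that $\|\sum a_ie_i\|>2\rho$ whenever $\max|a_i|\ge L$.

Fix $n$. No entry changes to $\omega$ along a closed walk. So there is a reachable marking $M$ from which every concatenation of at most $3nL$ of the words $u_i$ can fire. Map a point $a$ of the grid $\{0,\dots,n\}^3$ to $M+L\sum a_ie_i$, and map a grid edge in direction $i$ to the corresponding run of $u_i^L$. By the choice of $L$, vertex-disjoint grid edges have disjoint images.

For $1\le i\le n$, let $B_i$ consist of the row $\{(s,i,0):0\le s\le n\}$, the column $\{(i,s,1):0\le s\le n\}$ and the edge from $(i,i,0)$ to $(i,i,1)$. These subgraphs are connected and disjoint. For $i<j$, the edge from $(j,i,0)$ to $(j,i,1)$ joins $B_i$ to $B_j$. It avoids all other $B_k$ and all other such edges. The images therefore give a $K_n$ minor. ∎

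**Proposition 3.2.** *If $N$ has rank at most two, one can compute words $w_1,\dots,w_h$ with non-zero effects and the following property. Whenever $M\in\mathrm{Reach}(N)$ and $M\xrightarrow{*}M'$, some firing sequence in $w_1^*\cdots w_h^*$ leads from $M$ to $M'$. In particular, $\mathrm{Reach}(N)$ and the restriction of $\xrightarrow{*}$ to it are effectively definable.*

*Proof.* View each strongly connected component of the coverability graph as a VASS, by splitting every arc into a step that consumes tokens and a step that produces them. Theorem 2.1 applies to each of these systems.

A firing sequence from a reachable marking labels a path of the coverability graph, and this path enters each component at most once. Replace its part in each component using Theorem 2.1. The resulting firing sequences lie in a finite union of languages $u_0v_1^*\cdots v_k^*u_k$, hence in a single language $w_1^*\cdots w_h^*$. Words with zero effect can be omitted.

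For any list of words, the relation $R(M,M')$ given by firing a sequence of $w_1^*\cdots w_h^*$ is effectively definable. The list is suitable iff $R(M_0,M)$, $R(M,M')$ and $M'\to M''$ together imply $R(M,M'')$. This is decidable, so a suitable list can be found by enumeration. ∎

**Corollary 3.3.** *First-order model checking of $(\mathrm{Reach}(N),\to,\xrightarrow{*})$ is decidable on the class of nets for which $G(N)$ excludes some finite minor.*

*Proof.* Such nets have rank at most two. Translate the sentence into Presburger arithmetic, as in [5, Section 2.3]. ∎

### 3.2. A definable spanning tree

A graph is *tame* if it is definable, has bounded degree, and has a spanning tree whose distance function is definable. A *tame family* is a family of finite graphs with these properties, uniformly in the parameters. In both cases, the $i$-th vertex on the tree path between two vertices is definable.

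**Proposition 3.4.** *If $N$ has rank at most two, then $G(N)$ is tame.*

*Proof.* The runs given by Proposition 3.2 may intersect. We order them so that a tree path passes from one run to another only in a controlled way.

Put $V_0=\{M_0\}$. Let $V_j$ consist of the markings reached from $V_{j-1}$ by a prefix of the infinite word $w_j^\omega$. These sets are definable and increasing, and $V_h=\mathrm{Reach}(N)$.

Fix $j$. Let $e$ be the effect of $w_j$, let $\ell$ be its length, and let $o_0,\dots,o_{\ell-1}$ be the effects of its proper prefixes. A run along $w_j^\omega$ from $y$ stays in the *strip*
$$\{y+o_i+ke:\ 0\le i<\ell,\ k\in\mathbb Z\}.$$
The group $\mathbb Z^d/\mathbb Ze$ is finitely generated abelian. So there is $\mu\ge1$ such that $o_i-o_{i'}\in\mathbb Ze+\mu\mathbb Z^d$ implies $o_i-o_{i'}\in\mathbb Ze$, for all $i,i'$. The *colour* of $y$ is its class modulo $\mathbb Ze+\mu\mathbb Z^d$. We order the finitely many colours arbitrarily.

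Suppose runs from $y$ and $y'$ of the same colour meet. Then $y-y'\in o_{i'}-o_i+\mathbb Ze$ for some $i,i'$. By the choice of $\mu$, we get $y-y'\in\mathbb Ze$, so the two strips coincide.

The *key* of a reachable marking $x\ne M_0$ is the lexicographically least tuple $(j,c,s,y)$ such that $y\in V_{j-1}$ has colour $c$ and the first $s$ letters of $w_j^\omega$ lead from $y$ to $x$. Minimality of $j$ gives $s\ge1$. The *parent* of $x$ is the preceding marking on this run. It is $M_0$ or has a smaller key. We obtain a spanning tree with a definable parent function.

Call $(j,c)$ the *stage* of $x$. There are finitely many stages, and they do not increase from a marking to its parent. By the property of colours, the ancestors of $x$ with a given stage lie in one strip.

Number a point $y+o_i+ke$ of a strip by $k\ell+i$, taking $i$ least. Adjacent markings in a strip have numbers at bounded distance, because $e\ne0$. Lemma 2.2, applied to finite intervals of numbers, shows that following parents within one strip is definable. Composing over the stages defines the ancestor relation. By (P2), we can count the ancestors of each stage. Hence depth is definable, and so is distance in the tree. ∎

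## 4. Planarity of Tame Graphs

Throughout this section, $\Delta\ge1$ bounds the degrees and $\mathcal T$ denotes the spanning tree. We first pass to 3-connected graphs, whose embeddings are unique up to reflection. We then recover these embeddings from the sides of suitable cycles.

### 4.1. Reduction to 3-connected graphs

**Lemma 4.1.** *Let $H$ range over a tame family and $S$ over sets of at most two vertices. Connectivity in $H-S$ is effectively definable. Moreover, between any two connected vertices of $H-S$ one can choose a path in $H-S$ whose $i$-th vertex is definable.*

*Proof.* The forest $\mathcal T-S$ has at most $2\Delta$ components. Given two connected vertices, take a shortest sequence of these components leading from one to the other, with consecutive components joined by an edge of $H$. This gives a path made of at most $2\Delta$ disjoint tree paths and the edges between them. Such a path is described by the ends of its tree paths, and validity of a description is definable. Choose the lexicographically least valid description. ∎

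We now describe Tutte's 3-connected components [18] in a form that is visibly definable. Two vertices of $H$ are *inseparable* if no set of at most two other vertices separates them. Let $Z$ be a set of four pairwise inseparable vertices, and let $W$ consist of the vertices inseparable from every member of $Z$. The *torso* $H_Z$ has vertex set $W$. Two of its vertices are adjacent if $H$ joins them by a path with no inner vertex in $W$.

**Lemma 4.2.** *The torsos of a tame family form a tame family of 3-connected graphs. A member $H$ is planar iff all its torsos are. Formulae for the torsos, and for membership in their tree paths, can be computed.*

*Proof.* Any two vertices of $W$ are inseparable: a set of at most two other vertices misses some $z\in Z$, and both remain connected to $z$.

Each component $D$ of $H-W$ has at most two neighbours in $W$. Otherwise, some $x\in D$ has three paths to $W$ that are disjoint except at $x$. Deleting two other vertices leaves one of these paths intact. So $x$ is inseparable from every member of $Z$, which contradicts $x\notin W$.

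It follows that $H_Z$ is a minor of $H$ and has degree at most $\Delta$. Omitting the vertices outside $W$ turns any path of $H$ with ends in $W$ into a path of $H_Z$. Hence $H_Z$ is 3-connected.

If $H$ is planar, so is its minor $H_Z$. If $H$ is not planar, it contains a subdivision of $K_5$ or $K_{3,3}$, whose branch vertices are pairwise inseparable. Choose $Z$ among them. Then they all lie in $W$, and omitting the vertices outside $W$ gives such a subdivision in $H_Z$.

Lemma 4.1 defines $W$. Vertices $x,y\in W$ are adjacent in $H_Z$ iff they are adjacent in $H$, or some component of $H-\{x,y\}$ avoids $W$ and is adjacent to both. This is definable by the same lemma.

Finally, each component of $\mathcal T-W$ has at most two neighbours in $\mathcal T$. Delete the component if it has one, and replace it by an edge if it has two. The result is a spanning tree of $H_Z$ whose paths are the traces on $W$ of paths of $\mathcal T$. Its distance function is definable by (P2). ∎

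### 4.2. The two sides of a cycle

Let $H$ range over a tame family of 3-connected planar graphs. Fix a plane drawing of each member, with no assumption of definability. Let $C=c_0\cdots c_{n-1}$ range over a family of cycles of $H$ for which $i\mapsto c_i$ is definable.

A *stub* is a vertex $c_i$ together with an incident edge that is not in $C$. Its *position* is $i$. We identify the stub with the integer $\Delta i+r$, where $0\le r<\Delta$ is the lexicographic rank of the other end among the neighbours of $c_i$. Let $A$ be the set of stubs. Let $\sigma:A\to\mathbb Z/2$ record whether a stub leaves $C$ to the left or to the right. Our aim is to define the relation $\sigma(\alpha)=\sigma(\gamma)$.

*Construction.* The *piece* of a stub is the component of $\mathcal T-C$ containing the other end of its edge. The piece is empty if that end is on $C$. Two stubs *touch* if they lie on the same edge, or if their pieces intersect or are joined by an edge. Touching is definable. Every component of $\mathcal T-C$ is a piece, so two stubs belong to the same bridge iff a chain of touchings joins them.

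A *link* is a pair of stubs joined by a chain of at most $3\Delta$ touchings. Two links *cross* if their four positions are distinct and alternate. Define a graph $E$ on $A$ by making distinct stubs adjacent in each of the following cases:

1. they form a link;
2. they belong to two crossing links, one to each;
3. they have the same position and belong to distinct bridges with the same set of exactly three attachments.

**Lemma 4.3.** *The graph $E$ is definable and connected, and $\sigma(\alpha)+\sigma(\gamma)$ is definable on its edges $\alpha\gamma$.*

*Proof.* A bridge with three attachments has at most $3\Delta$ stubs, so case 3 is definable. Hence $E$ is definable.

The stubs of one bridge are connected in $E$. By (G2) and case 3, it remains to connect two skew bridges $B$ and $B'$. We use the following observation. If a bridge has attachments in both arcs of $C-\{x,y\}$, then it has a link with one end in each arc. Indeed, in a shortest chain of touchings between the arcs, all inner stubs are at $x$ or $y$, so the chain has length at most $2\Delta+1$.

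Apply the observation to $B'$, taking for $x,y$ two attachments of $B$ that witness skewness. Then apply it to $B$, taking for $x,y$ the vertices of the link just obtained. The two links cross. Hence $E$ is connected.

We claim that adjacent stubs $\alpha,\gamma$ lie on the same side iff a chain of at most $6\Delta+1$ touchings joins them. If such a chain exists, they lie in one bridge, hence on one side. Suppose it does not. Then case 1 is excluded. In case 3, the bridges overlap and lie on opposite sides. In case 2, the pieces in the two chains defining the links are disjoint from each other. They give two disjoint paths with alternating ends on $C$ and no inner vertex on $C$. These paths lie on opposite sides. ∎

Lemma 4.3 determines $\sigma$ up to exchanging the sides, but only through paths in $E$ of unbounded length. We must show that the solution is piecewise periodic. Say that $\sigma$ is *simple on* $U\subseteq A$ if $\{\alpha\in U:\sigma(\alpha)=1\}$ has bounded complexity.

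**Lemma 4.4.** *Let $U,U'\subseteq A$ be disjoint definable sets such that every $E$-neighbour of $U$ lies in $U\cup U'$. Let $\iota:U\to\mathbb Z$ be a definable injection such that $|\iota(\alpha)-\iota(\gamma)|$ is bounded on the edges of $E$ inside $U$. If $\sigma$ is simple on $U'$, then it is simple on $U$.*

*Proof.* Form a graph on the integers $2\iota(\alpha)+\varepsilon$, with $\alpha\in U$ and $\varepsilon\in\{0,1\}$. For each edge $\alpha\gamma$ of $E$ inside $U$, join $2\iota(\alpha)+\varepsilon$ to $2\iota(\gamma)+\varepsilon'$ whenever
$$\varepsilon+\varepsilon'\equiv\sigma(\alpha)+\sigma(\gamma)\pmod 2.$$
By Lemmas 4.3 and 2.2, reachability in this graph is definable. So we can define when two stubs lie in one component of $E[U]$, and in that case we can define the sum of their values under $\sigma$.

If $U=A$, there is one component, and we take one value of $\sigma$ as a parameter. Otherwise every component has a neighbour in $U'$, because $E$ is connected, and we take the restriction of $\sigma$ to $U'$ as a parameter, using (P1). In both cases a fixed formula defines $\sigma$ on $U$. Now apply (P1). ∎

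**Proposition 4.5.** *The relation $\sigma(\alpha)=\sigma(\gamma)$ is definable on all pairs of stubs.*

*Proof.* It suffices to prove that $\sigma$ is simple on $A$, say with bound $k$. We can then quantify over a set of complexity at most $k$ whose characteristic function has the prescribed sums on the edges of $E$. Since $E$ is connected, this function is $\sigma$ or $1+\sigma$.

Let $f(\alpha)$ be the stub linked to $\alpha$ that is farthest from it as an integer, taking the larger one in case of a tie. Apply (P3) to $f$, with $m$ and every $\lambda$ divisible by $\Delta$. Put $b=m+\Lambda+\Delta$. Call $\alpha$ *long* if $|f(\alpha)-\alpha|>b$, and *short* otherwise.

The long stubs split into boundedly many progressions $\alpha_0,\dots,\alpha_r$ of difference $m$ such that $\beta_t=f(\alpha_t)$ has constant increment $\lambda$ and $\beta_t-\alpha_t$ has constant sign. Steps 1–3 show that $\sigma$ is simple on each of them. Step 4 treats the short stubs.

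**Step 1: locked indices.** Call an index $t<r$ *locked* if $\alpha_t$ and $\alpha_{t+1}$ are at distance at most two in $E$. This property is definable, and so is $\sigma(\alpha_t)+\sigma(\alpha_{t+1})$ for locked $t$. Along an interval of locked indices, $\sigma(\alpha_t)$ is given by its first value and the parity of the number of changes. By (P2) and (P1), $\sigma$ is simple there.

If $\lambda=0$, then $\beta_0$ is adjacent to every $\alpha_t$. If $\lambda>0$, then the links $\alpha_t\beta_t$ and $\alpha_{t+1}\beta_{t+1}$ cross, by the choice of $b$. In both cases every index is locked. So assume that $\lambda<0$.

**Step 2: unlocked indices separate $E$.** Let $I_t$ be the closed interval of positions spanned by $\alpha_t$ and $\beta_t$. After reversing the numbering if necessary, $I_{t+1}$ lies in the interior of $I_t$. The *height* of a stub is the largest $t$ such that its position is in $I_t$, or $-1$ if there is none. Each height in $[0,r-1]$ is taken by at most $m+\Lambda$ stubs, and $\alpha_t$ has height $t$.

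If $t$ is unlocked, no link joins a stub of height below $t$ to one of height above $t+1$. Such a link would cross both $\alpha_t\beta_t$ and $\alpha_{t+1}\beta_{t+1}$, so its ends would be common neighbours of $\alpha_t$ and $\alpha_{t+1}$. We deduce:

> (∗) If $t$ and $t'\ge t+2$ are unlocked, no edge of $E$ joins a stub $\gamma$ of height below $t$ to a stub $\gamma'$ of height above $t'+1$.

Indeed, $\gamma$ and $\gamma'$ are not linked, and their positions differ. Every link at $\gamma$ has both ends at height at most $t+1$, hence outside $I_{t+2}$. Every link at $\gamma'$ has both ends at height at least $t'$, hence inside $I_{t+2}$. Two such links do not cross. This proves (∗).

**Step 3: intervals with many unlocked indices.** By (P1), the set of unlocked indices has complexity at most some constant $g$. Cut it at its boundedly many gaps longer than $g$. This splits $[0,r-1]$ into boundedly many intervals of two kinds. In the first kind all indices are locked, and Step 1 applies. In the second kind, any $g$ consecutive indices include an unlocked one.

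Let $[t_0,t_1]$ be of the second kind, and put $D=2g+2$. Let $U$ consist of the stubs with height in $[t_0+D,t_1-D]$. Let $U'$ consist of the other stubs with height in $[t_0,t_1]$. The size of $U'$ is bounded, so $\sigma$ is simple on $U'$.

Suppose $\gamma\in U$ has height $z$. There are unlocked indices $t\in[z+1,z+g]$ and $t'\in[t+2,t+g+1]$. By (∗), the neighbours of $\gamma$ have height at most $z+D$. Symmetrically, they have height at least $z-D$. In particular, they lie in $U\cup U'$.

Let $\iota(\gamma)$ be $(m+\Lambda)z$ plus the rank of $\gamma$ among the stubs of height $z$. Lemma 4.4 applies, so $\sigma$ is simple on $U$. This completes the treatment of the long stubs.

**Step 4: short stubs.** Every link at a short stub joins integers at distance at most $b$. Hence two short stubs that are adjacent in $E$ differ by at most $2b$. Apply Lemma 4.4 with $U$ the short stubs, $U'$ the long stubs and $\iota$ the identity. ∎

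### 4.3. A certificate for planarity

**Proposition 4.6.** *Every tame family of 3-connected planar graphs has a definable planar rotation system.*

*Proof.* Fix drawings as before. For an ordered triple $\tau$ of distinct edges at a vertex, let $o(\tau)\in\mathbb Z/2$ be $0$ if the edges occur clockwise and $1$ otherwise. When a cycle enters a vertex by an edge $a$ and leaves by an edge $b$, the side of a third edge $c$ is given by $o(a,b,c)$.

Let $a,b$ be edges at $v$. Since $H-v$ is connected, Lemma 4.1 gives a definable cycle through them. By Proposition 4.5, $o(a,b,c)+o(a,b,c')$ is definable. The effect of permuting a triple is known. By changing one edge at a time, we define $o(\tau)+o(\tau')$ for any two triples at $v$.

Next let $uv$ be an edge. Choose further edges $a$ at $u$ and $b$ at $v$. Since $H-\{u,v\}$ is connected, Lemma 4.1 gives a definable cycle through $a$, $uv$ and $b$. Proposition 4.5 compares a triple at $u$ with a triple at $v$. Thus $o(\tau)+o(\tau')$ is definable for all triples at adjacent vertices.

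Let $\tau_v$ be the lexicographically least triple at $v$, and let $v_0$ be the least vertex. After reflecting the drawing if necessary, $o(\tau_{v_0})=0$. Then $o(\tau_v)$ is the parity of the number of edges $xy$ on the tree path from $v_0$ to $v$ with $o(\tau_x)\ne o(\tau_y)$. This is definable by (P2). Hence $o$ is definable. ∎

**Theorem 4.7.** *There is an algorithm that, given formulae for the vertices and edges of a tame graph $G$, decides whether $G$ is planar.*

*Proof.* First find a degree bound and a formula for a tree distance by enumeration. A symmetric function $\delta$ on pairs of vertices, with values in $\mathbb N$, is the distance of a spanning tree iff the following Presburger conditions hold:

- $\delta(x,y)=0$ exactly when $x=y$, and $\delta(x,y)=1$ only for edges of $G$;
- for $x\ne y$, exactly one $x'$ with $\delta(x,x')=1$ satisfies $\delta(x',y)=\delta(x,y)-1$, and all other such $x'$ satisfy $\delta(x',y)=\delta(x,y)+1$.

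Fix a root, and let $G_n$ be the subgraph induced by the vertices of depth at most $n$. These graphs form a tame family, and $G$ is planar iff they all are. Compute formulae for their torsos by Lemma 4.2.

For any formula, the statement that it defines a planar rotation system on every torso is a Presburger sentence that we can write down. To see this, use (G1), and consider three ends of non-tree edges. At the median in the tree of their three vertices, three distinct edges lead towards them. An end located at the median counts as its own direction. The cyclic order of the three ends after contraction is the order of these three edges at the median, which is definable.

Now run two searches in parallel. The first looks for a non-planar $G_n$. The second looks for a formula that defines a planar rotation system on all torsos. If $G$ is not planar, only the first succeeds, by Lemma 4.2. If $G$ is planar, only the second succeeds, by Lemma 4.2 and Proposition 4.6. ∎

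## 5. Embedding Problems for Petri Nets

**Theorem 5.1.** *It is decidable, given a Petri net $N$, whether $G(N)$ is planar.*

*Proof.* If $N$ has rank at least three, the answer is negative by Lemma 3.1. Otherwise, apply Propositions 3.2 and 3.4 and Theorem 4.7. ∎

### 5.1. From the plane to other surfaces

When a graph embeds in a closed surface, a finite subgraph already uses all the handles and crosscaps that are needed. This is a familiar compactness argument, compare [15]. We use it to reduce the problem to planarity tests on tame graphs.

Let $G$ be tame, with subgraphs $G_n$ as above. Subdivide every edge leaving $G_n$, and let $G_n^+$ consist of $G_n$ with the resulting *midpoints* attached as leaves. Consider a *cellular* embedding of $G_n^+$, that is, one whose faces are open discs. Each midpoint lies on one face, and the midpoints of a face are cyclically ordered. Call the embedding *extendable* if two conditions hold.

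(a) For each component of $G-G_n$, the midpoints of the edges leaving it lie on a single face. We assign the component to that face.

(b) For each face $\phi$ with a midpoint, the following graph $G^\phi$ is planar. Take the components assigned to $\phi$, with their edges to the midpoints. Add a cycle, the *rim*, through the midpoints in their cyclic order, using extra vertices if there are fewer than three. Add a *hub* adjacent to every vertex of the rim.

Extendability is decidable. Indeed, $\mathcal T-G_n$ has finitely many components, each definable, so the components of $G-G_n$ can be computed. Finitely many edges complete the relevant subtrees to a spanning tree of $G^\phi$. Hence $G^\phi$ is tame, and Theorem 4.7 applies.

A closed surface $S$ is a *summand* of $\Sigma$ if $\Sigma$ is the connected sum of $S$ and some closed surface. Equivalently, $S$ with finitely many disjoint discs removed, at least one, embeds in $\Sigma$. This is decidable by the classification of surfaces.

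**Lemma 5.2.** *A tame graph $G$ embeds in $\Sigma$ iff some $G_n^+$ has an extendable cellular embedding in a summand of $\Sigma$.*

*Proof.* Suppose there is such an embedding in $S$. Draw in the sphere a finite subgraph of $G^\phi$ that contains the wheel formed by the rim and the hub. Anything inside a triangle at the hub is attached to at most two consecutive rim vertices, so it can be redrawn across the rim edge between them. After removing the hub, we have a drawing in a disc bounded by the rim. Paste this disc into $\phi$. Doing so for every face embeds any given finite subgraph of $G$ in $S$, hence in $\Sigma$.

Conversely, suppose $G$ embeds in $\Sigma$. We use *embedding schemes*, which are rotation systems with signs on the edges [16]. A scheme determines a ribbon surface, with a disc for each vertex and a band for each edge. Each $G_n$ has a scheme whose ribbon surface embeds in $\Sigma$, and this property passes to restrictions. Each $G_n$ has finitely many schemes. By König's lemma, $G$ has a scheme whose restrictions to all $G_n$ have this property.

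Let $S_n$ be obtained by capping the boundary circles of the ribbon surface of $G_n$ with discs. It is a summand of $\Sigma$, so its Euler characteristic satisfies $\chi(S_n)\ge\chi(\Sigma)$.

For $k\ge n$, the graph $G_n$ is drawn in $S_k$. The surface $S_n$ arises by replacing each region outside its ribbon surface with one disc per boundary circle. A connected surface with boundary has Euler characteristic at most $1$, with equality only for the disc. Hence $\chi(S_k)\le\chi(S_n)$, and equality forces all faces of $G_n$ in $S_k$ to be discs.

Choose $n$ with $\chi(S_n)$ least. Then for all large $k$, the graph $G_k$ is drawn in $S_n$ so as to extend the cellular embedding of $G_n^+$ given by the scheme. Each component of $G_k-G_n$ lies in one face, which gives (a). The part of $G_k$ in a face $\phi$ is drawn in a disc. We can draw the rim near the boundary of this disc and place the hub outside it. So every finite subgraph of $G^\phi$ is planar, which gives (b). ∎

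**Theorem 5.3.** *It is decidable, given a Petri net $N$ and a closed surface $\Sigma$ specified by its genus and orientability, whether every finite subgraph of $G(N)$ embeds in $\Sigma$.*

*Proof.* Large complete graphs do not embed in $\Sigma$. By Lemma 3.1, we may therefore assume that $N$ has rank at most two, so that $G(N)$ is tame and we have formulae for it. Search in parallel for some $G_n$ that does not embed in $\Sigma$ and for an embedding as in Lemma 5.2, enumerating the latter through their schemes. Exactly one search succeeds. ∎

### 5.2. Varying the initial marking

**Corollary 5.4.** *For given $(P,T,F)$, the initial markings with a non-planar reachability graph form an upward-closed set, and its minimal elements can be computed.*

*Proof.* Adding a vector of $\mathbb N^d$ to all markings maps a reachability graph onto a subgraph of the new one. So the set is upward closed.

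Valk and Jantzen [19] showed that the minimal elements of an upward-closed set are computable if one can decide, for every $q\in(\mathbb N\cup\{\omega\})^d$, whether the set contains a marking below $q$. Let $q_n$ be obtained from $q$ by replacing $\omega$ with $n$. We must decide whether the graphs generated from all $q_n$ are planar.

Start at $q_0$, and use two control places to add a preliminary phase. In this phase, one transition repeatedly adds a token to each $\omega$-place of $q$ and to a fresh place. Another transition ends the phase and enables the original net, which does not use the fresh place. The new reachability graph is a ray whose $n$-th vertex is joined by one edge to a separate copy of the graph generated from $q_n$. It is planar iff all these copies are. Apply Theorem 5.1. ∎

### 5.3. When transition labels come back

For $T'\subseteq T$, let $G(N,T')$ be the subgraph of $G(N)$ formed by the firings of transitions in $T'$. Such a subgraph need not inherit the spanning tree, and decidability is lost.

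**Proposition 5.5.** *Planarity of $G(N,T')$ is undecidable, even for nets with two unbounded places. For these nets, $G(N,T')$ is an effectively definable graph of bounded degree.*

*Proof.* Take a deterministic two-counter machine that starts in $(q_0,0,0)$. Assume that, if it halts, it does so in $(q_f,0,0)$, where $q_f\ne q_0$ has no instruction. Halting is undecidable [14].

The net has two counter places and one control token. Its control places include the states of the machine, a place $z_q$ for each state $q$ that tests a counter, and places $g_1,\dots,g_6$. Using auxiliary control places, the transitions outside $T'$ choose one of these places, fill the permitted counters arbitrarily, and move the token to the chosen place. For a machine state, both counters are permitted. For $z_q$, only the counter not tested by $q$ is permitted. For $g_i$, neither is.

The set $T'$ consists of:

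- the increments and successful decrements of the machine;
- moves from $z_q$ to $q$, and from $z_q$ to the target of the zero branch of $q$;
- moves among the $g_i$ that form $K_{3,3}$ with one edge $g_1g_4$ omitted;
- moves from $g_1$ to $q_0$ and from $g_4$ to $q_f$.

The place $z_q$ is marked only when the tested counter is zero, and the $g_i$ only when both counters are zero. Up to isolated vertices, $G(N,T')$ is therefore the configuration graph of the machine with its zero tests subdivided, together with one copy of the gadget on the $g_i$.

If the machine halts, its run completes a subdivision of $K_{3,3}$. Otherwise, $(q_0,0,0)$ and $(q_f,0,0)$ lie in different components of the configuration graph, since the component of the latter consists of the configurations that lead to it. By determinism, every component has at most one cycle and is planar. Joining two of them to the planar gadget by one edge each preserves planarity.

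The net has rank at most two, so definability follows from Proposition 3.2. ∎

## 6. Concluding Remarks

Table 1 places our results next to those of [5]. Entries in bold are proved here.

| Problem | Nets | Status |
|---|---|---|
| First-order properties | arbitrary | undecidable [5] |
| Containing a given finite subgraph | arbitrary | decidable [5] |
| Planarity | arbitrary | **decidable** (Thm. 5.1) |
| Embeddability in a given closed surface | arbitrary | **decidable** (Thm. 5.3) |
| Minimal non-planar initial markings | arbitrary | **computable** (Cor. 5.4) |
| First-order properties with $\xrightarrow{*}$ | excluding a minor | **decidable** (Cor. 3.3) |
| Planarity for a subset of transitions | two unbounded places | **undecidable** (Prop. 5.5) |

*Table 1. Summary.*

The undecidability proofs of [5] test for the absence of a reachable predecessor. Planarity cannot perform such a test, since a Kuratowski subgraph consists only of edges that are present. Proposition 5.5 shows that this observation does not suffice. Our proof also uses the fact that the graph contains the runs that reach its vertices, because these runs supply the spanning tree.

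Three questions remain.

**Open problem 1.** Is it decidable whether a given finite graph is a minor of $G(N)$? By Lemma 3.1 and Proposition 3.4, it suffices to treat tame graphs.

**Open problem 2.** Is it decidable whether $G(N)$ embeds in some closed surface? Theorem 5.3 computes the genus when it is finite, but does not detect that it is infinite.

**Open problem 3.** What is the complexity of planarity for Petri nets?
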